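# The Decidability Boundary of Temporal Logic Control for Controllable Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one can compute the initial states from which a system $x_{t+1}=Ax_t+Bu_t+w_t$ can be controlled to satisfy a GR(1) formula over linear predicates with probability 1. States, inputs and noise range over rational polytopes, and the noise has positive density. We settle the question for every controllable rational pair $(A,B)$, with the polytopes and the specification as input: the problem is decidable if and only if the state is scalar or $A=0$. Undecidability already holds for safety formulas. If $B$ does not have full row rank, it holds for all polytopes with the origin in their interiors, once the noise is scaled down enough. In that case it is even undecidable whether the optimal satisfaction probability is 0 or 1. The same is true of the planar double integrator studied by Svoreňová et al., with its original parameters. For sufficiently small noise, it is undecidable whether this double integrator can be kept inside a given finite union of polygons.

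## 1. Introduction

For a finite Markov decision process, graph algorithms compute the states from which a temporal logic specification can be met with probability 1. Much work in formal synthesis aims to carry this over to systems with continuous state. Linear dynamics with polytopic constraints are the natural first case, since every one-step computation is then an exact operation on polytopes.

Svoreňová, Křetínský, Chmelík, Chatterjee, Černá and Belta [19] posed this problem for linear systems with bounded random noise and Generalized Reactivity(1) (GR(1)) specifications. Their algorithm refines a probabilistic game abstraction, and they showed that it need not terminate. This leaves open whether another method could be exact, and for which plants. In low dimension there are reasons to expect one. There is a single linear map, the input set is convex, and noise with a density blurs the fine detail on which undecidability proofs usually rely.

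In this work, we answer the question for all controllable plants with rational data. Let $N$ be the dimension of the state.

- If $N=1$ or $A=0$, the winning set and a winning strategy are computable for every GR(1) formula (Theorem 1).
- For every other controllable pair $(A,B)$, there are polytopes for which the problem is undecidable, even for safety formulas (Theorems 2–4). This includes the planar single integrator $A=B=I$.
- If $\operatorname{rank}B<N$, any polytopes with the origin in their interiors will do, once the noise is scaled down enough. Moreover, no algorithm can distinguish optimal satisfaction probability 1 from 0 (Theorem 2).
- The last statement also holds for the double integrator in the case study of [19], with no rescaling (Theorem 5). With sufficiently small noise, keeping that system in a finite union of polygons is undecidable, whether the noise is random or adversarial (Theorem 6).

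The main new idea is to use the corners of the noise polytope. A specification can react only when the noise falls into a tiny corner whose size is proportional to a signal $s$. Additive noise then acts as multiplicative noise on $s$. Detail is still erased at each scale, but infinitely many scales remain as $s\to0$. We make the winning set record one step of a computation at each scale. Neither the state nor the controller has to store a machine configuration, which is why two dimensions suffice.

The closest work on synthesis continues [19] with approximations of winning regions and satisfaction probabilities [4, 11, 12], completeness under added perturbations [13], and conditions for asymptotic optimality [7]. Nazeri et al. [16] give an abstraction-free fixed point for reach-avoid objectives under a fairness semantics. The decidability result of Tabuada and Pappas [20] concerns noise-free systems with predicates adapted to the dynamics. Robust controlled invariance goes back to Bertsekas [1]. Special decidable classes appear in [22], and approximation schemes for unions of polytopes in [18].

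On the negative side, undecidability is known for planar piecewise affine maps [8], for reachability in linear systems of unbounded dimension with non-convex input sets [6], and for stability under model predictive control [10]. It is also known for robot games on $\mathbb Z^2$ [17], and for safety Minkowski games in some fixed dimension, where the controller chooses among several polytopes [9]. We know of no earlier such result for one linear map on a bounded planar domain with convex input and noise sets.

Sec. 2 fixes notation, and Sec. 3 states the problem and outlines the approach. Sec. 4 proves the classification. Sec. 5 treats the double integrator, and Sec. 6 concludes. Two polytopic calculations are in the appendix.

## 2. Notation and preliminaries

We write $\langle a,b\rangle$ for an interval with endpoints $a<b$, each of which may or may not belong to it. *Null* means of Lebesgue measure zero.

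### 2.1 Polytopes

All matrices and polytopes are rational. A set is *semilinear* if it is a finite Boolean combination of rational half-spaces. By effective quantifier elimination, these are the sets definable in $(\mathbb R,+,<,1)$ [5]. Every semilinear relation has a computable piecewise affine selection.

Let $S_1,\dots,S_m$ and $V$ be non-empty compact convex sets such that the sets $S_i+V$ are pairwise disjoint. Then

$$z+V\subseteq\bigcup_i(S_i+V)\iff z\in\bigcup_iS_i. \tag{1}$$

Indeed, $z+V$ is connected, so it lies in one set $S_i+V$. Comparing support functions gives $z\in S_i$.

### 2.2 Automata and specifications

As in [19], a GR(1) formula is an implication between two conjunctions of LTL formulas, each recognized by a deterministic Büchi automaton. It translates to a deterministic automaton $(Q,\Sigma,\delta,q_{in},(E,F))$. A run accepts if it visits $E$ finitely often or $F$ infinitely often.

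The fragment contains the safety formulas $\psi_0\wedge\mathbf G\psi$, where $\psi_0$ and $\psi$ use only Boolean connectives and the next operator. For these, we take $E$ to consist of a rejecting sink, and $F=\emptyset$.

### 2.3 Counter machines

We fix a two-counter machine for which the set $\mathcal H=\{n\in\mathbb N:\text{the machine halts from counter values }(n,0)\}$ is undecidable. Such a machine exists by [15].

## 3. Problem formulation

A linear stochastic system is given by

$$\mathcal T:\quad x_{t+1}=Ax_t+Bu_t+w_t$$

and full-dimensional polytopes $X\subset\mathbb R^N$, $U\subset\mathbb R^M$ and $W\subset\mathbb R^N$. The $w_t$ are independent and identically distributed, with a density that is positive on $W$ and zero elsewhere. Our results hold for every such density. A *strategy* is a Borel map from finite traces to $U$. We call $z_t=Ax_t+Bu_t$ the *aim* at time $t$.

Specifications are formulas over a finite set $\Pi$ of linear inequalities in $x$. We write $\Pi(x)$ for those that hold at $x$. A trace satisfies a specification only if it stays in $X$.

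**Problem 1** ([19]). Given $\mathcal T$, $\Pi$ and a GR(1) formula $\varphi$, find the set $X_{init}$ of states from which some strategy satisfies $\varphi$ with probability 1, and find such strategies.

The *decision version* asks whether a given rational state belongs to $X_{init}$.

A finite trace is *lost* if every strategy continuing it violates $\varphi$ with positive probability. We use two simple facts throughout. A trace is lost if every input leads to a lost trace with positive probability. And if $\varphi$ requires $x_{t+1}$ to lie in a closed set $Z$, then every aim with $z_t+W\not\subseteq Z$ violates $\varphi$ with positive probability.

**Approach overview.** We first express $X_{init}$ through fixed points. On the line, the noise bounds the number of intervals in each fixed point, so quantifier elimination computes it. For the lower bounds, we simulate the counter machine by a network of delayed pulses. The time axis of the network is then identified with $-\log_2 s$, up to a shift, where $s$ is a small displacement of the state. In an underactuated system, the pulses are the winning values of $s$. In a fully actuated system, they are the losing values.

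## 4. Solution

### 4.1 Fixed-point analysis

Let $q_t$ be the state of the automaton after it reads $x_0,\dots,x_t$. We call $(x_t,q_t)$ a *position* and $y_t=(z_t,q_t)$ a *move*. While the trace stays in $X$, moves lie in the compact set $P=(AX+BU)\times Q$. Let $\Pr_y$ be the law of the position that follows move $y$. Translation is continuous in $L^1$, so $y\mapsto\Pr_y$ is continuous in total variation.

For a set $T$ of positions, let $T^c$ be its complement in $\mathbb R^N\times Q$, and let $T_q=\{x:(x,\delta(q,\Pi(x)))\in T\}$. For $Y\subseteq P$, define

$$\begin{aligned}
\mathrm{Ctl}(Y)&=\{(x,q)\in X\times Q:\ (Ax+Bu,q)\in Y\text{ for some }u\in U\},\\
\mathrm{Pos}(T)&=\{(z,q)\in P:\ (z+W)\cap T_q\text{ is not null}\},\\
\mathrm{All}(T)&=P\setminus \mathrm{Pos}(T^c).
\end{aligned}$$

Clearly $\mathrm{All}(T)\subseteq\mathrm{Pos}(T)$. Let $\operatorname{supp}T_q$ be the set of points all of whose neighborhoods meet $T_q$ in a non-null set. For $(z,q)\in P$,

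$$(z,q)\in\mathrm{Pos}(T)\iff z\in\operatorname{supp}T_q-\operatorname{int}W. \tag{2}$$

Thus $\mathrm{Pos}(T)$ is open in $P$ and $\mathrm{All}(T)$ is compact, for every $T$.

The following greatest and least fixed points are modeled on those for finite games [3].

$$\begin{aligned}
\mathrm{Safe}&=\operatorname{gfp}Y.\ \{(z,q):q\notin E\}\cap\mathrm{All}(\mathrm{Ctl}(Y)),\\
\mathrm{Goal}&=(X\times F)\cup\mathrm{Ctl}(\mathrm{Safe}),\\
\mathrm{Reach}(Y)&=\operatorname{lfp}O.\ \mathrm{Pos}(\mathrm{Goal}\cup\mathrm{Ctl}(Y\cap O)),\\
\mathrm{Win}&=\operatorname{gfp}Y.\ \mathrm{All}(\mathrm{Ctl}(Y))\cap\mathrm{Reach}(Y).
\end{aligned}$$

Since $\mathrm{Win}\subseteq\mathrm{Reach}(\mathrm{Win})$, the latter set contains $\mathrm{Pos}(\mathrm{Ctl}(\mathrm{Win}))$. Hence $\mathrm{Win}=\mathrm{All}(\mathrm{Ctl}(\mathrm{Win}))$, which is compact. Also $\mathrm{Safe}\subseteq\mathrm{Pos}(\mathrm{Goal})$, so $\mathrm{Safe}\subseteq\mathrm{Win}$.

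**Proposition 1.** (i) From every position in $\mathrm{Ctl}(\mathrm{Safe})$, some strategy almost surely stays in $X$ and avoids $E$.

(ii) Under every strategy, almost every trace that stays in $X$ and visits $E$ finitely often visits $\mathrm{Ctl}(\mathrm{Safe})$ infinitely often.

*Proof.* For (i), always use the lexicographically least input whose move lies in Safe.

For (ii), we use a fairness argument on a countable basis, as in [16]. Let $\Omega\ne\emptyset$ be the set of limit points of $(y_t)$, and fix a Borel set $T$. If $\Omega$ meets $\mathrm{Pos}(T)$, then $\sum_t\Pr_{y_t}(T)=\infty$ by continuity. By the conditional Borel–Cantelli lemma [23, §12.15], $T$ is then visited infinitely often, except on an event of probability zero. Apply this to $\mathrm{Ctl}(\mathrm{Safe})$ and to all sets $R\times\{q\}$ with $R$ an open rational box.

Let $y\in\Omega$. Every position in the support of $\Pr_y$ is now a limit point of $(x_t,q_t)$. It belongs to $\mathrm{Ctl}(\Omega)$ because $X$ and $U$ are compact. So $\Omega\subseteq\mathrm{All}(\mathrm{Ctl}(\Omega))$. As $\Omega$ involves no state of $E$, we get $\Omega\subseteq\mathrm{Safe}\subseteq\mathrm{Pos}(\mathrm{Ctl}(\mathrm{Safe}))$, and the claim follows. ∎

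**Proposition 2.** We have $x\in X_{init}$ if and only if $(x,\delta(q_{in},\Pi(x)))\in\mathrm{Ctl}(\mathrm{Win})$.

*Proof.* For sufficiency, let $O_0=\emptyset$ and $O_{i+1}=\mathrm{Pos}(\mathrm{Goal}\cup\mathrm{Ctl}(\mathrm{Win}\cap O_i))$. The operators Pos and Ctl commute with countable unions, so these open sets increase to $\mathrm{Reach}(\mathrm{Win})$. By compactness, $\mathrm{Win}\subseteq O_m$ for some $m$.

In $\mathrm{Ctl}(\mathrm{Safe})$, move to Safe. Elsewhere in $\mathrm{Ctl}(\mathrm{Win})$, move to $\mathrm{Win}\cap O_i$ with $i$ minimal. These sets are countable unions of compact sets, so the choice can be made Borel. Almost surely, all moves lie in Win.

Let $f_i(y)$ be the probability of visiting Goal within $i$ steps after move $y$. It is the integral of a bounded Borel function against $\Pr_y$, so it is continuous. By induction, $f_i>0$ on $\mathrm{Win}\cap O_i$. Hence $f_m$ is bounded away from zero on Win, and Goal is almost surely visited infinitely often. Either $F$ is visited infinitely often, or $\mathrm{Ctl}(\mathrm{Safe})$ is entered and $E$ is never visited again.

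For necessity, fix a winning strategy from $x$. By Prop. 1, it almost surely visits Goal infinitely often. The measure $\sum_{t\ge1}2^{-t}\,\mathrm{Law}(x_t,q_t)$ has a density. Let $R$ be the set where the density is positive, and let $Y=\mathrm{All}(R)$. Almost surely $y_t\in Y$ for all $t\geq0$. Hence $R\setminus\mathrm{Ctl}(Y)$ is null, and $Y\subseteq\mathrm{All}(\mathrm{Ctl}(Y))$.

Put $O=\mathrm{Reach}(Y)$ and $T=\mathrm{Goal}\cup\mathrm{Ctl}(Y\cap O)$. Almost surely, a position outside $T$ is followed by a move outside $O=\mathrm{Pos}(T)$, and hence by another position outside $T$. Such a trace never visits Goal again. So $R\setminus T$ is null, and $Y\subseteq\mathrm{All}(T)\subseteq O$. Therefore $y_0\in Y\subseteq\mathrm{Win}$. ∎

**Theorem 1 (Decidable cases).** If $N=1$ or $A=0$, then $X_{init}$ is semilinear, independent of the density, and computable. One can also compute a winning strategy that is piecewise affine in $x_t$ for each automaton state $q_t$.

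*Proof.* Let $N=1$. Call $Y\subseteq P$ *simple* if, for each $q$, it consists of at most $|AX+BU|/|W|+3$ intervals, where $|\cdot|$ denotes length. By (2), all sets $\mathrm{Pos}(T)$ and $\mathrm{All}(T)$ are simple. Hence so are Safe, Win and every $\mathrm{Reach}(Y)$.

A simple set is coded by a bounded number of reals and bits, so linear arithmetic can quantify over simple sets. The three operators preserve definability, uniformly in parameters, because a definable set is non-null exactly when it has an interior point.

By the Knaster–Tarski theorem, Safe and Win are the unions of the simple post-fixed points of their operators. Likewise, $\mathrm{Reach}(Y)$ is the intersection of the simple pre-fixed points of its operator. These are first-order definitions, so quantifier elimination computes Safe and Win.

If $A=0$, then $\mathrm{Ctl}(Y)$ always has the form $X\times Q'$. Each fixed-point iteration therefore stabilizes after finitely many semilinear steps.

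In both cases, compute the sets $O_i$ until they cover Win, and use piecewise affine selections in the strategy of Prop. 2. ∎

### 4.2 Pulse networks

Let $\mathbb G=\{\log_2r:r\in\mathbb Q,\ r>0\}$. A *comparison program* has finitely many real registers, one halt instruction, and instructions of the forms

- $y:=y'+g$, then go to $p'$, where $g\in\mathbb G$ and $|g|\le1$;
- if $y>y'$ go to $p'$, else go to $p''$.

A run is *clean* if all values stay in $(-2,2)$ and no test compares equal values. We store counters by irrational rotations, an idea used by Miller for timed automata [14]. Our networks cannot handle ties, so the zero test needs extra work.

**Proposition 3.** There are a fixed comparison program and a computable map from $n\in\mathbb N$ to initial register values in $\mathbb G$ such that the run is clean, and halts exactly when $n\in\mathcal H$.

*Proof.* Let $\{\cdot\}$ denote the fractional part. Put

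$$\theta=\{\log_23\},\qquad P_i=\{\log_25+i\theta\},\qquad R_i=\{\log_27+i\theta\}.$$

By unique factorization, the numbers $P_i$ and $R_i$ are pairwise distinct and lie in $(0,1)$. Every tail of $(R_i)$ is dense in $(0,1)$.

Keep $0$, $1$ and $P_0$ in constant registers. To pass from $P_i$ to $P_{i\pm1}$, add $\pm\theta$, compare with $1$ or $0$, and correct by $\mp1$ if necessary. The same works for $R_i$. A counter value $i$ is stored as $P_i$.

We use four more registers. Register *top* holds $P_J$, where $J$ bounds both counters. Register *probe* holds some $R_i$. Registers *lo* and *hi* hold $0$, $1$ or some $R_i$. We maintain

$$lo<P_0<hi,\qquad P_1,\dots,P_J\notin(lo,hi).$$

A counter is then zero exactly when its register lies in $(lo,hi)$.

Before each simulated instruction, increase $J$ by one. If now $lo<top<hi$, advance *probe* until it lies strictly between $P_0$ and *top*. Then copy it to whichever of *lo* and *hi* lies on the same side of $P_0$. The search ends by density and restores the invariant. All comparisons are between distinct numbers. The initial values for $J=n$ are computed by the same procedure. ∎

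**Gates.** A *gate with delays* $(a,b)$ is a non-empty family $\mathcal I$ of intervals in $[1,\infty)$, called *windows*, such that:

- every window has length between 99 and 101;
- the right endpoints have infimum $a$, and the left endpoints have supremum $b$;
- the set of left endpoints has no gap longer than 1.

For $D\subseteq\mathbb R$, put

$$\mathcal I(D)=\{\tau:\ \tau-I\subseteq D\text{ for some }I\in\mathcal I\}.$$

A gate acts separately on the components of $D$, which we call *pulses*. A pulse shorter than 99 produces nothing. A pulse of length at least 105 is transformed by

$$\langle\tau_1,\tau_2\rangle\longmapsto\langle\tau_1+a,\ \tau_2+b\rangle. \tag{3}$$

Indeed, a window $\langle l,l'\rangle$ contributes $\langle\tau_1+l',\tau_2+l\rangle$, which has length at least 4. The gap condition makes the union of these intervals connected. Thus a gate behaves like an inertial delay in an asynchronous circuit [21].

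**Networks.** A *network* is a finite directed graph with delays $(a_e,b_e)$ on each edge $e$. Let $j(e)$ be the node that $e$ leaves. Some nodes are *sources*, and each source $j$ carries a given open interval $D_j$. Given gates $\mathcal I_e$ with these delays, a *solution* assigns sets $D_j\subseteq(0,\infty)$ to the other nodes so that

$$D_j=\bigcup_{e\text{ entering }j}\mathcal I_e(D_{j(e)}). \tag{4}$$

**Proposition 4.** For every integer $\Lambda\ge1000$, there is a network with the following properties. Its delays lie in $\mathbb G$, and there are distinct positive multiples $\Lambda_e$ of $\Lambda$ with

$$|a_e-\Lambda_e|,\ |b_e-\Lambda_e|,\ |a_e-b_e|\le60.$$

From $n$ one can compute source intervals in $(0,\infty)$ with endpoints in $\mathbb G$. For every choice of gates, there is then a solution such that:

(a) Each $D_j$ is a locally finite union of intervals with pairwise disjoint closures. It is open if all windows are closed.

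(b) At a node $\mathsf{halt}$, the set $D_{\mathsf{halt}}$ is an interval of length 120 if $n\in\mathcal H$, and is empty otherwise.

(c) At a node $\mathsf{clock}$, we have $D_{\mathsf{clock}}=\bigcup_i\langle\phi+iT-60,\ \phi+iT+60\rangle$. Here $\phi$ and $T$ are fixed positive integers, and $i=0,1,\dots$ ranges over the steps of the run in Prop. 3.

*Proof.* We may assume that no assignment jumps to itself. The network works in rounds. Node $j$ has a phase $\phi_j$, and we describe its pulses in round $i$ relative to time $\phi_j+iT$. We first give each edge a pair of *offsets*, which are its delays in these relative times.

For each instruction $p$ and register $y$, there is a node $\mathsf{Reg}(p,y)$. In round $i$, it is to carry $\langle y-60,y+60\rangle$ if the program is at $p$ in step $i$, and nothing otherwise. One source per register establishes this in round 0, through an edge with offsets $(0,0)$.

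Suppose $p$ is the assignment $y:=y'+g$ with successor $p'$. We add an edge $\mathsf{Reg}(p,y')\to\mathsf{Reg}(p',y)$ with offsets $(g,g)$. The other registers are copied with offsets $(0,0)$.

Suppose $p$ is a test whose outcome $y>y'$ leads to $p'$. We add a node $\mathsf{Test}$ and, for every register $y''$, nodes $\mathsf{Left}$ and $\mathsf{Right}$, connected as follows.

| Edge | Offsets | Output when the program is at $p$ and $y>y'$ |
|---|---|---|
| $\mathsf{Reg}(p,y)\to\mathsf{Test}$ | $(0,-60)$ | $\langle y-60,\ y\rangle$ |
| $\mathsf{Reg}(p,y')\to\mathsf{Test}$ | $(60,0)$ | $\langle y',\ y'+60\rangle$ |
| $\mathsf{Reg}(p,y'')\to\mathsf{Left}$ | $(0,-50)$ | $\langle y''-60,\ y''+10\rangle$ |
| $\mathsf{Test}\to\mathsf{Left}$ | $(50,0)$ | $\langle y-10,\ y'+60\rangle$ |
| $\mathsf{Reg}(p,y'')\to\mathsf{Right}$ | $(50,0)$ | $\langle y''-10,\ y''+60\rangle$ |
| $\mathsf{Test}\to\mathsf{Right}$ | $(0,-50)$ | $\langle y-60,\ y'+10\rangle$ |
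| $\mathsf{Left}\to\mathsf{Reg}(p',y'')$ | $(0,-50)$ | $\langle y''-60,\ y'+10\rangle$ |
| $\mathsf{Right}\to\mathsf{Reg}(p',y'')$ | $(50,0)$ | $\langle y-10,\ y''+60\rangle$ |

If $y>y'$, the two inputs of each new node merge into a pulse longer than 116. So (3) gives the outputs shown, and the last two merge into exactly $\langle y''-60,y''+60\rangle$.

If $y<y'$, then $\mathsf{Test}$ carries two separated pulses of length 60 and produces nothing. The nodes $\mathsf{Left}$ and $\mathsf{Right}$ then carry pulses of length 70 and also produce nothing. The other outcome gets a separate copy of the construction, with $y$ and $y'$ exchanged. Since the run is clean, exactly one copy fires.

Let $y_0$ be the register holding 0. The node $\mathsf{halt}$ is $\mathsf{Reg}(p,y_0)$ for the halt instruction $p$. The node $\mathsf{clock}$ receives an edge with offsets $(0,0)$ from every $\mathsf{Reg}(p,y_0)$.

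It remains to choose the phases. Number the nodes $1,\dots,m$ in the order sources, $\mathsf{Reg}$, $\mathsf{Test}$, $\mathsf{Left}$ and $\mathsf{Right}$, $\mathsf{clock}$. Put $\phi_j=2^j\Lambda$ and $T=2^{m+2}\Lambda$. For $e:j'\to j$, let $\Lambda_e=\phi_j-\phi_{j'}$, and add $T$ if $e$ leads from a non-source to a $\mathsf{Reg}$ node. The delays are $\Lambda_e$ plus the offsets.

There are no loops or parallel edges, and $2^j-2^{j'}$ determines $(j,j')$. So the $\Lambda_e$ are distinct, and they are positive. Pulses of different rounds are far apart. Induction over rounds, and over nodes within a round, gives a solution with (a)–(c). For the last part of (a), note that compact windows preserve openness. ∎

### 4.3 Underactuated systems

Let $(A,B)$ be controllable with $\operatorname{rank}B<N$, and let $0\in\operatorname{int}W$. The Brunovský normal form [2] turns the system into shift registers, by a rational feedback and changes of coordinates. One register has length at least 2. Its last two coordinates give independent row vectors $\sigma$ and $c$, together with a matrix $\Phi$ and a vector $g$, such that

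$$\sigma B=0,\quad \sigma A=c,\quad c(A+B\Phi)=0,\quad cBg=1,\quad A+B\Phi\text{ is nilpotent}.$$

Put $\pi x=(\sigma x,cx)$ and $V=\pi W$. Every input gives $\sigma z_t=cx_t$, and the input $u_t=\Phi x_t+gv_t$ gives

$$\pi z_t=(cx_t,\ v_t).$$

We ignore the constraints $X$ and $U$ until Theorem 2.

Let $w^*=(w^*_1,w^*_2)$ be the lowest of the rightmost vertices of the polygon $V$. Let $K$ be the cone generated by $V-w^*$. The next proposition is proved in App. A.1.

**Proposition 5.** For all sufficiently large rationals $\ell<r$, there are a rational $\kappa\in[\ell,r]$ and an open rational half-plane $H$, whose boundary contains the origin, such that

$$\Delta=((1,\kappa)+\operatorname{int}K)\cap H$$

is an open triangle whose projection to the second coordinate is $(\ell,r)$.

**Example 1.** Let $K$ be spanned by $(-1,1)$ and $(-1,-1)$, and place the corner of the noise polygon at $(s,3s)$. For small $s>0$, the part of the polygon to the right of the vertical axis is a triangle with heights $(2s,4s)$. If the specification reacts only there, the noise multiplies $s$ by a factor in $(2,4)$.

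**Options.** Take the network of Prop. 4 with $\Lambda$ large. Add a node $\mathsf{start}$ and an edge $\mathsf{clock}\to\mathsf{start}$ with delays $(\Lambda,\Lambda+T)$. Put $\tau_0=\phi+\Lambda$. By (3) and (c),

$$D_{\mathsf{start}}\supseteq(\tau_0,\infty)\ \text{ if }n\notin\mathcal H,\qquad D_{\mathsf{start}}\text{ is bounded if }n\in\mathcal H. \tag{5}$$

The gate of each edge $e$ consists of finitely many open windows $(l,l+100)$. Here $l\in\mathbb G$ runs from $a_e-100$ to $b_e$ in steps of at most 1.

An *option* $o$ is an edge $e$ together with one of its windows $I_o=(l,l+100)$. We put $j(o)=j(e)$. Prop. 5 with $(\ell,r)=(2^l,2^{l+100})$ gives $\kappa_o$, $H_o$ and $\Delta_o$. Number the options $1,\dots,m$, and add a dummy option $0$ with $j(0)=\mathsf{start}$. Write $o\to o'$ if the edge of $o'$ enters $j(o)$. A trace will thus follow the network backwards.

**Regions.** Choose a rational $h>2\operatorname{diam}V$. Define distinct *levels* $\zeta_0=0$ and $\zeta_o=oh+w_2^*$ for $o\ge1$. Let $\bar s>0$ be a sufficiently small rational, independent of $n$, and put

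$$\tau(s)=\log_2(\bar s/s).$$

For $o\to o'$, define the semilinear sets

$$\begin{aligned}
S_{o,o'}&=\{(\zeta_o+s,\ o'h+\kappa_{o'}s):\ 0\le s\le\bar s\},\\
Y_{o,o'}&=(\zeta_o+w_1^*,\ \zeta_{o'})+\bigcup_{0<s\le\bar s}s\Delta_{o'}.
\end{aligned}$$

For every $z\in\mathbb R^2$ with $z_1>\zeta_o$, the following hold.

**(P1)** If $z+V\subseteq\bigcup_{o\to o'}(S_{o,o'}+V)$, then $z\in S_{o,o'}$ for some $o'$.

**(P2)** If $z_1\le\zeta_o+\bar s$ and $z+V$ meets $Y_{o,o'}$, then $|z_2-o'h|<h/2$.

Indeed, both kinds of region have diameter $O(\bar s)$. So (P1) follows from (1), and in (P2) we have $|z_2-o'h|\le\operatorname{diam}V+O(\bar s)$. The size of $h$ is used only for these two properties and to keep the levels distinct.

**Specification.** A time $t\ge1$ has *mode* $o'\geq1$ if, for some $o\to o'$,

$$cx_{t-1}-\zeta_o\in(0,\bar s]\quad\text{and}\quad\pi x_t\in Y_{o,o'}.$$

It has mode 0 if $cx_t>0$ and $\tau(cx_t)>\tau_0$. In mode $o$, the *signal* is $s_t=cx_t-\zeta_o$. It is positive and $O(\bar s)$, so each time has at most one mode. The specification requires, for all $t\ge1$:

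**(R1)** In mode $o$, if $j(o)$ is not a source, then $\pi x_{t+1}\in\bigcup_{o\to o'}(S_{o,o'}+V)$.

**(R2)** In mode $o$, if $j(o)$ is a source, then $\tau(s_t)\in D_{j(o)}$.

**(R3)** Whenever (R1) does not apply, $cx_{t+1}\in cW$.

This is a formula $\mathbf G\psi$, where $\psi$ refers to three consecutive states. Only the constants of the predicates in (R2) depend on $n$.

**Proposition 6.** If $n\notin\mathcal H$, some strategy satisfies $\mathbf G\psi$ almost surely from every initial state. It uses values $v_t$ bounded independently of $n$.

*Proof.* We maintain the invariant that $\tau(s_t)\in D_{j(o)}$ whenever time $t$ has mode $o$. This gives (R2). For mode 0, the invariant holds by (5).

When (R1) applies, (4) provides an option $o'$ with $o\to o'$ and $\tau(s_t)-I_{o'}\subseteq D_{j(o')}$. Take the first such option, and play $v_t=o'h+\kappa_{o'}s_t$. Since $\tau(s_t)>0$, we have $\pi z_t\in S_{o,o'}$, so (R1) holds. At all other times play $v_t=0$, which gives (R3).

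By (P2), time $t+1$ can have a non-zero mode only if an option $o'$ was just played, and then the mode is $o'$. The point $\pi x_{t+1}-(\zeta_o+w_1^*,\zeta_{o'})$ lies in $H_{o'}$, and almost surely in $s_t(1,\kappa_{o'})+\operatorname{int}K$. It therefore lies in $s_t\Delta_{o'}$. Hence $\tau(s_{t+1})\in\tau(s_t)-I_{o'}\subseteq D_{j(o')}$. ∎

**Proposition 7.** If $n\in\mathcal H$, every finite trace is lost.

*Proof.* We first show that a trace ending in mode $o$ with $\tau(s_t)\notin D_{j(o)}$ is lost. If $j(o)$ is a source, (R2) fails. Otherwise, (R1) and (P1) force $\pi z_t\in S_{o,o'}$ for some $o'$. This is impossible if $\tau(s_t)<0$, and we continue by induction on $\lfloor\tau(s_t)\rfloor$.

By (4), the open interval $\tau(s_t)-I_{o'}$ is not contained in $D_{j(o')}$. By (a), it has an open subinterval disjoint from $D_{j(o')}$. As $\bar s$ is small, $\pi z_t+V$ contains the whole triangle $(\zeta_o+w_1^*,\zeta_{o'})+s_t\Delta_{o'}$. So, with positive probability, time $t+1$ has mode $o'$ and

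$$\tau(s_{t+1})\notin D_{j(o')},\qquad\tau(s_{t+1})\le\tau(s_t)-1.$$

This completes the induction.

Now take any finite trace. Whatever the input, $cx_{t+1}$ ranges over an interval of fixed length, while modes occur only within $O(\bar s)$ of the levels. So time $t+1$ has no mode with positive probability. Then (R3) forces $cz_{t+1}=0$. As $0\in\operatorname{int}(cW)$, with positive probability time $t+2$ has mode 0 and $\tau(s_{t+2})>\sup D_{\mathsf{start}}$. That trace is lost. ∎

**Theorem 2 (Underactuated systems).** Let $(A,B)$ be controllable with $\operatorname{rank}B<N$. Let $X$, $U$ and $W$ contain the origin in their interiors. For every sufficiently small rational $\rho>0$, the system with noise polytope $\rho W$ admits a fixed formula $\mathbf G\psi$ and computable predicate sets $\Pi_n$ such that:

- if $n\notin\mathcal H$, then $X_{init}$ contains a neighborhood of the origin that is independent of $n$;
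- if $n\in\mathcal H$, then every strategy, from every initial state, satisfies $\mathbf G\psi$ with probability 0.

*Proof.* The matrix $A+B\Phi$ is nilpotent. So for $\|x_0\|\le1$, the strategy of Prop. 6 keeps all states and inputs bounded, independently of $n$. Scale states, inputs, noise and predicates by $\rho$. For small $\rho$, the strategy respects $X$ and $U$. This gives the first claim.

Let $n\in\mathcal H$. Prop. 7 remains true under the constraints $X$ and $U$. Suppose some strategy satisfied $\mathbf G\psi$ with positive probability. By Prop. 1(ii), some finite trace would end in $\mathrm{Ctl}(\mathrm{Safe})$. By Prop. 1(i), that trace would not be lost, a contradiction. ∎

### 4.4 Fully actuated systems

Now let $\operatorname{rank}B=N\ge2$ and $A\ne0$. Every full-dimensional polytope in $\mathbb R^N$ is the image under $B$ of a full-dimensional polytope, so we may assume $B=I$. An input in the interior of $U$ could erase the signal. We therefore make the controller operate on the boundary of $U$, and we let the noise choose the edges of the network.

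**Input cone.** Make the following rational choices, in order:

- a vector $k$ with $Ak\ne0$;
- a row vector $\nu\ne0$ with $\nu Ak=0$, which exists as $N\geq2$;
- a point $\bar x$ with $\nu\bar x=1$;
- a sign $\epsilon$ such that $\hat A=\epsilon A$ satisfies $\nu\hat A\bar x\le0$;
- a row vector $\mu$ with $\mu\hat Ak=1$ and $\mu\bar x=0$.

Define $\chi\in(0,1)$ by $(1+\chi)/(1-\chi)=2^{100}$. For a rational $\eta>0$, put

$$K_U=\{\xi:\ \nu\xi+\eta|\mu\xi|\le0\},\qquad d=\hat Ak-\chi\eta\bar x.$$

Take $\eta$ small enough that

$$-\bar x+i\hat A\bar x\in\operatorname{int}K_U\qquad(i=0,1,2). \tag{6}$$

This is possible because $\nu$ is at most $-1$ on these vectors. Excluding at most one value of $\eta$, we also have that $d$ is not parallel to $k$.

Define the linear functionals

$$\ell(\xi)=\frac{(\mu-\nu/\eta)\hat A\xi}{1+\chi},\qquad r(\xi)=\frac{(\mu+\nu/\eta)\hat A\xi}{1-\chi}.$$

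Then $r(k)=2^{100}\ell(k)>0$. Since $\nu d=-\chi\eta$ and $\mu d=1$,

$$sd-\hat A\xi\in K_U\iff\ell(\xi)\le s\le r(\xi). \tag{7}$$

**Noise cone.** Extend $d,k$ to a rational basis, and write $\xi_1,\xi_2,\dots$ for coordinates in this basis. For a rational $\omega>0$, let

$$K_W=\{\xi:\ |\xi_i|\le\omega\xi_2\text{ for all }i\ne2\}.$$

For each edge $e$ of the network of Prop. 4, let

$$Q_e=\{\xi\in d+\operatorname{int}K_W:\ \ell(\xi)<2^{b_e}(\xi_1-\omega\xi_2),\ \ r(\xi)>2^{a_e}(\xi_1+\omega\xi_2)\}.$$

The next proposition is proved in App. A.2.

**Proposition 8.** If $\Lambda$ is large enough, and then $\omega$ is small enough, the sets $Q_e$ are bounded and pairwise disjoint. We have $0<\ell<r$ on each $Q_e$ and on $K_W\setminus\{0\}$. Moreover,

$$\mathcal I_e=\{[\log_2\ell(\xi),\ \log_2r(\xi)]:\ \xi\in Q_e\}$$

is a gate with delays $(a_e,b_e)$.

We use these gates, so all sets $D_j$ are open.

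**System.** For a small rational $\rho>0$, put $\bar z=\bar x+\rho k$ and $\bar u=\bar z-\hat A\bar x$. Let $X$ be a large cube centered at the origin, and let

$$W=\{w:\ \pm w\in-\rho k+K_W\},\qquad U=\{u\in X:\ \pm u\in\bar u+K_U\},$$

where both signs are required. By (6), $U$ coincides with $\bar u+K_U$ near $\bar u$. Also by (6), it contains neighborhoods of $0$ and $-\hat A\bar x$ whose size is independent of small $\rho$.

The three polytopes are symmetric. Hence $\hat x_t=\epsilon^tx_t$ evolves with matrix $\hat A$ and the same polytopes, under independent noise with positive density. We describe states, aims and inputs in these coordinates. From every state near $0$ or $\bar x$, the controller can aim at $0$.

**Specification.** Take a rational $\bar s>0$ much smaller than $\rho$, and let $\tau(s)=\log_2(\bar s/s)$. Add a dummy edge $0$ with $j(0)=\mathsf{halt}$. Define

$$C_0=\{\xi\in\operatorname{int}K_W:\ r(\xi)<\bar s\},\qquad C_e=\{s\xi:\ s>0,\ \xi\in Q_e,\ r(s\xi)<\bar s\}.$$

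These semilinear sets lie within $O(\bar s)$ of the origin and do not contain it. The two inequalities defining $Q_e$ are homogeneous, so for $e\neq0$ and $s>0$,

$$C_e\cap(sd+\operatorname{int}K_W)\subseteq sQ_e. \tag{8}$$

It follows that the sets $C_e$ with $e\neq0$ are pairwise disjoint. They also avoid $C_0$, since $\xi_1-\omega\xi_2$ is positive on them and negative on $C_0$.

Write $\xi^t=\hat x_t-\bar x$. Time 1 has mode 0 if $\xi^1\in C_0$. Time $t\geq1$ has mode $e'\ne0$ if $\xi^t\in C_{e'}$ and $\xi^{t-1}\in C_e$ for some $e$ such that $e'$ enters $j(e)$. At a time with a mode, put

$$J_t=\tau([\ell(\xi^t),r(\xi^t)]).$$

The specification requires $\hat x_1\in\bar z+W$ and, at each time $t$ with mode $e$,

$$\begin{cases}J_t\not\subseteq D_{j(e)}&\text{if }j(e)\text{ is a source},\\ \hat x_{t+1}\in\bar z+[0,\bar s]\,d+W&\text{otherwise}.\end{cases}$$

We impose the requirements for non-zero modes on both $(\hat x_t)$ and $(-\hat x_t)$. This makes them independent of the parity of $t$. The result is a formula $\psi_0\wedge\mathbf G\psi$ over linear predicates in $x$.

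**Theorem 3 (Fully actuated systems).** Let $\operatorname{rank}B=N\ge2$ and $A\ne0$. There are polytopes $X,U,W$, a state $\bar x$, a fixed formula $\psi_0\wedge\mathbf G\psi$ and computable predicate sets $\Pi_n$ such that $\bar x\in X_{init}$ if $n\notin\mathcal H$, and $X_{init}=\emptyset$ if $n\in\mathcal H$.

*Proof.* At a time with a mode, aiming at $\bar z+sd$ takes the input $\bar u+sd-\hat A\xi^t$. By (7), this input lies in $U$ exactly when $s\in[\ell(\xi^t),r(\xi^t)]$. After aiming at $\bar z+sd$, the point $\xi^{t+1}$ lies almost surely in $sd+\operatorname{int}K_W$. It has positive density on the part of this cone near its apex.

Let $n\notin\mathcal H$ and $x_0=\bar x$. Aim first at $\bar z$. We maintain the invariant that $J_t\not\subseteq D_{j(e)}$ in mode $e$. For mode 0, it holds because $D_{\mathsf{halt}}=\emptyset$.

In mode $e$ with $j(e)$ not a source, aim at $\bar z+sd$, where $s$ is the least point of $[\ell(\xi^t),r(\xi^t)]$ with $\tau(s)\notin D_{j(e)}$. At all other times $t\ge1$, aim at $0$. The state $\hat x_t$ stays near $0$ or $\bar x$, so the requirements for $(-\hat x_t)$ never apply.

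A mode $e'\neq0$ can occur at time $t+1$ only after such a choice of $s$, and then $e'$ enters $j(e)$. By (8), almost surely $J_{t+1}=\tau(s)-I$ for some $I\in\mathcal I_{e'}$. Since $\tau(s)\notin D_{j(e)}$, equation (4) gives $J_{t+1}\not\subseteq D_{j(e')}$. So the invariant persists and the formula holds almost surely.

Now let $n\in\mathcal H$. We claim that a trace ending in mode $e$ with $J_t\subseteq D_{j(e)}$ is lost. This is clear if $j(e)$ is a source. Otherwise, by (1), the controller must aim at $\bar z+sd$ with $\tau(s)\in J_t$. By (4), there are an edge $e'$ entering $j(e)$ and a point $\xi\in sQ_{e'}$ such that

$$\tau([\ell(\xi),r(\xi)])\subseteq D_{j(e')}.$$

The set $D_{j(e')}\subseteq(0,\infty)$ is open, so such points form a non-empty open subset of $C_{e'}$. With positive probability, $\xi^{t+1}$ is one of them, and then $0<\max J_{t+1}\le\max J_t-1$. The claim follows by induction on $\lfloor\max J_t\rfloor$.

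Finally, the first aim must be $\bar z$. The interval $D_{\mathsf{halt}}$ has length 120. So the points $\xi\in C_0$ with $\tau([\ell(\xi),r(\xi)])\subseteq D_{\mathsf{halt}}$ form an open set containing a multiple of $k$. The point $\xi^1$ lies there with positive probability, and the trace is then lost. ∎

### 4.5 Classification

**Theorem 4 (Classification).** Let $(A,B)$ be a controllable rational pair. The decision version of Problem 1, restricted to systems with these matrices, is decidable if and only if $N=1$ or $A=0$. In all other cases it is undecidable already for fixed polytopes and a fixed safety formula, with only the predicates as input.

*Proof.* Theorem 1 covers $N=1$ and $A=0$. Otherwise, apply Theorem 2 if $\operatorname{rank}B<N$, and Theorem 3 if $\operatorname{rank}B=N$. ∎

**Remark 1.** In both reductions, winning corresponds to non-halting, so the winning instances are not recursively enumerable. Hence no sound class of finite, algorithmically checkable certificates covers all of them. This applies to game abstractions under any refinement rule.

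## 5. Case study

The double integrator of [19] has

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0.5\\1\end{pmatrix},\quad X=[-5,5]\times[-3,3],\quad U=[-1,1],\quad W=[-0.1,0.1]^2.$$

We work in the coordinates $\sigma=x(1)-x(2)/2$ and $c=x(1)+x(2)/2$. From state $(\sigma,c)$, input $u$ gives the aim

$$(c,\ 2c-\sigma+u). \tag{9}$$

The polygon $V$ has vertices $\pm w^*=\pm(0.15,0.05)$ and $\pm(0.05,0.15)$. The cone $K$ is the one in Example 1.

**Theorem 5 (Original parameters).** For this system, the conclusion of Theorem 2 holds with $\rho=1$. In particular, no algorithm approximates, with error less than $1/2$, the optimal probability of satisfying a given safety formula from the origin.

*Proof.* Use the construction of Sec. 4.3, but with $h=0.01/m$ and $\bar s$ much smaller than $h$. The levels are still distinct. We check (P1) and (P2). A point of $V$ whose first coordinate is within $O(\bar s)$ of $\pm w_1^*$ is within $O(\bar s)$ of $\pm w^*$. This gives $|z_2-o'h|=O(\bar s)$ in (P2).

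In (P1), we have $z+w^*\in S_{o,o'}+V$ and $z-w^*\in S_{o,o''}+V$ for some $o',o''$. The first inclusion gives $z_1\le\zeta_o+\bar s$. By the observation above, $z$ is within $O(\bar s)$ of both segments, so $o'=o''$.

The functional $y_1-y_2/\kappa_{o'}$ is constant on $S_{o,o'}$. As $\kappa_{o'}>1$, it is maximized on $V$ at $w^*$ and minimized at $-w^*$. The two inclusions therefore force it to take the same value at $z$ as on the segment. Hence $z\in S_{o,o'}$.

The strategy of Prop. 6 now has $|v_t|\le0.02$. From $|\sigma|,|c|\le0.1$, it keeps $|c|\le0.17$ and $|\sigma|\le0.32$. So the state stays in $X$, and $|u|=|v-2c+\sigma|\le0.68$. The proof of Theorem 2 applies without scaling. ∎

With smaller noise, input saturation can take over the role of the next operator.

**Theorem 6 (Invariance).** Replace $W$ by $\rho W$, for any sufficiently small rational $\rho>0$. There are computable sets $Z_n\subset X$, each a union of a fixed number of disjoint convex polygons, such that the system can be kept in $Z_n$ from the origin if and only if $n\notin\mathcal H$. This holds both when safety is required with probability 1 and when it is required for every noise sequence.

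*Proof.* From now on, $V$ and $w^*$ are scaled by $\rho$.

*Network.* We modify the network of Sec. 4.3 so that each edge has one window, and each node is left by at most two edges, which enter different nodes. Take $\delta\in\mathbb G$ with $0<\delta<1/m$. Attach to each node $j$ a chain of $m$ relay nodes, whose edges have the window $(\delta,2\delta)$. Replace the $i$-th option leaving $j$, with window $(l,l+100)$, by an edge from the $i$-th relay with window $(l-i\delta,\ l+100-2i\delta)$.

Windows add along a path, so the sets $D_j$ at the old nodes still solve (4). The sets at the relays also satisfy (a). We further replace each source interval by its closure. This affects no other node, because windows are open.

*Triangles.* Give the nodes levels $\zeta_j$ equal to $10\rho,20\rho,\dots$. Let $\bar s$ be a sufficiently small rational multiple of $\rho$. If two edges leave a node, give sign $\epsilon_e=+1$ to the one entering the lower level and $\epsilon_e=-1$ to the other. A single edge gets sign $+1$.

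For an edge $e$ with window $(\log_2\ell,\log_2r)$, put

$$\lambda_e=\frac{2-\epsilon_e(r-\ell)}{r+\ell},\qquad\kappa_e=\frac{2r\ell+\epsilon_e(r-\ell)}{r+\ell}.$$

Since $1<\ell<r$, we have $|\lambda_e|<1$ and $\ell<\kappa_e<r$. By substitution, the line $y_1=\lambda_ey_2$ meets the two sides of the cone $(1,\kappa_e)+\epsilon_eK$ at heights $\ell$ and $r$.

*Permitted aims.* For each edge $e:j'\to j$, put $f_e(c)=\zeta_j+\epsilon_ew_1^*+\lambda_e(c-\zeta_{j'})$. Define a segment and an *exit* by

$$\begin{aligned}
S_e&=\{(\zeta_j+s,\ \zeta_{j'}-\epsilon_ew_2^*+\kappa_es):\ 0\le s\le\bar s\},\\
E_e&=\{(c,v):\ |c-\zeta_{j'}|\le\rho,\ \ 1+\epsilon_e(2c-f_e(c))\le\epsilon_ev\le1.1\}.
\end{aligned}$$

Let $s_0=2^{-\tau_0}\bar s$. Besides the segments and exits, we permit the following pieces:

- the point $z^0=(0,\ \zeta_{\mathsf{start}}-w_2^*+s_0/2)$;
- one more exit, with $j'=\mathsf{start}$, sign $+1$, and the constant function $f=w_1^*-s_0/2$;
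- for each source $j$, the segment $\{(\zeta_j+s,\ 0.9):\tau(s)\in D_j\}$;
- the two *parking* segments $\pm([0.8,1.4]\times\{1.3\})$.

For small $\rho$, the pieces enlarged by $V$ are pairwise disjoint polygons in $X$. Let $Z_n$ be their union, together with a separate square around the origin that is too small to contain a translate of $V$. By (1), an aim keeps the next state in $Z_n$ exactly when it lies in a piece.

Aiming at an exit or a source segment wins. The next state has $\sigma=O(\rho)$ and $0.89\le|c|\le1.11$. By (9), the controller can then aim at a parking segment, and can keep doing so forever.

*Simulation.* Consider a state of size $O(\rho)$ with $|c-\zeta_{j'}|\le\rho$. By (9), it can aim at $E_e$ exactly when $\epsilon_e(\sigma-f_e(c))\le0$. Now aim at the point of $S_e$ with parameter $s>0$. By our choice of signs, no resulting state can use the exit of the other edge leaving $j'$. The states that cannot use $E_e$ form a triangle at the corner $\epsilon_ew^*$ of the noise polygon. Their heights form exactly the interval $\zeta_{j'}+(s\ell,sr)$.

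Take a state of size $O(\rho)$ that can use no exit and has $c=\zeta_j+s$, with $0<s\le\rho$. We claim that it is winning exactly when $\tau(s)\in D_j$. At a source, this is immediate. At any other node, there is no permitted aim if $s>\bar s$. If $s\le\bar s$, the permitted aims are the points with parameter $s$ on the segments $S_e$ with $e$ entering $j$, and all are attainable.

The claim now follows from (4), by induction on $\lfloor\tau(s)/\delta\rfloor$. If $\tau(s)\in D_j$, some aim wins for every noise value. If not, then by (a), every aim loses on a non-empty open set of noise values.

From the origin, the only permitted aim is $z^0$. The resulting states that can use no exit have heights $\zeta_{\mathsf{start}}+(0,s_0)$. By (5), the origin is winning exactly when $n\notin\mathcal H$. ∎

## 6. Conclusion and future work

We determined the controllable plants for which almost-sure GR(1) control under bounded noise can be solved exactly: the scalar plants and those with $A=0$. For underactuated controllable plants with sufficiently small noise, and for the case study of [19], the optimal satisfaction probability cannot be approximated either.

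The reductions rely on predicates that are aligned exactly with the noise polytope, and on very rare events. They do not rule out methods that allow a margin or bound the horizon. Our theorems do not classify uncontrollable pairs, including planar systems with no input. They also do not cover fully actuated systems with prescribed polytopes, such as the single integrator with axis-parallel boxes for $U$ and $W$.

## Appendix A. Polytopic calculations

### A.1 Proof of Proposition 5

The cone $K$ is spanned either by $(-1,\alpha)$ and $(-1,\beta)$ with $\alpha<\beta$, or by $(-1,\alpha)$ and $(0,1)$. Let $r>\ell>|\alpha|$. We look for $H=\{y:y_1>\lambda y_2\}$.

If $\lambda\kappa<1$ and $1+\lambda p>0$, the ray from $(1,\kappa)\in H$ in direction $(-1,p)$ meets the boundary of $H$ at height

$$f(p)=\frac{\kappa+p}{1+\lambda p}.$$

In the first case, put $\alpha^-=\min(\alpha,0)$ and $\beta^+=\max(\beta,0)$, and set

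$$\lambda=\frac{\beta^+-\alpha^--(r-\ell)}{r\beta^+-\ell\alpha^-},\qquad\kappa=\ell(1+\lambda\alpha^-)-\alpha^-.$$

The denominator is positive, and

$$1+\lambda\alpha^-=\frac{(\beta^+-\alpha^-)(r+\alpha^-)}{r\beta^+-\ell\alpha^-}>0,\qquad1+\lambda\beta^+=\frac{(\beta^+-\alpha^-)(\ell+\beta^+)}{r\beta^+-\ell\alpha^-}>0.$$

So $f$ has no pole on $[\alpha^-,\beta^+]$. Substitution gives $f(\alpha^-)=\ell$ and $f(\beta^+)=r$. Hence $f$ is increasing, which means $\lambda\kappa<1$. The vertices of $\Delta$ have heights $f(0)=\kappa$, $f(\alpha)$ and $f(\beta)$. The least of these is $\ell$ and the greatest is $r$.

In the second case, take $\lambda=1/r$ and the same formula for $\kappa$. Then $\kappa<r$, and $f$ increases on $[\alpha^-,\infty)$ from $\ell$ towards $r$. The vertices have heights $\kappa$, $f(\alpha)$ and $r$, and the claim follows again. ∎

### A.2 Proof of Proposition 8

On $K_W$, we have $\ell(\xi)=\xi_2(\ell(k)+O(\omega))$, and likewise for $r$. So $0<\ell<r$ on $K_W\setminus\{0\}$ for small $\omega$. On $d+K_W$, the same formulas hold with the constants $\ell(d)$ and $r(d)$ added.

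Hence there is a constant $C$, independent of $\Lambda$ and of small $\omega$, with the following property. If $\xi\in d+K_W$ and $\max(\ell(\xi),r(\xi))\ge C$, then $\ell(\xi)>0$ and

$$2^{99}\le r(\xi)/\ell(\xi)\le2^{101}. \tag{10}$$

Take $\Lambda$ with $2^{\Lambda-60}\ge\max(C,|\ell(d)|+1,|r(d)|+1)$.

On $d+K_W$, we have $\xi_1-\omega\xi_2\le1\le\xi_1+\omega\xi_2$. So $\ell<2^{b_e}$ and $r>2^{a_e}$ on $Q_e$. By (10), the windows have length between 99 and 101, and

$$a_e-101<\log_2\ell(\xi)<b_e\qquad(\xi\in Q_e).$$

Thus the windows lie in $[1,\infty)$, and $Q_e$ is bounded. The sets $Q_e$ are disjoint because the numbers $\Lambda_e$ differ by at least 1000. Since $Q_e$ is convex, the left endpoints of its windows form an interval.

It remains to show that the bounds $2^{b_e}$ and $2^{a_e}$ are approached. The ray $d+t(k+\omega d)$, $t\geq0$, lies in $d+K_W$ and has $\xi_1-\omega\xi_2=1$. Take its point with $\ell=2^{b_e}$. The parameter $t$ of this point stays bounded as $\omega\to0$. By (10), for small $\omega$,

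$$r\ge2^{b_e+99}>2^{a_e}(1+2\omega t)=2^{a_e}(\xi_1+\omega\xi_2).$$

Decreasing $t$ slightly makes both defining inequalities of $Q_e$ strict. A further small perturbation enters $d+\operatorname{int}K_W$. So $Q_e\ne\emptyset$ and $\sup_{Q_e}\ell=2^{b_e}$.

Similarly, the ray $d+t(k-\omega d)$ has $\xi_1+\omega\xi_2=1$. At its point with $r=2^{a_e}$, we have $\ell\le2^{a_e-99}<2^{b_e}(1-2\omega t)$ for small $\omega$. Increasing $t$ slightly and perturbing gives $\inf_{Q_e}r=2^{a_e}$. ∎
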